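# Variational Stochastic Games: A Short Proof of Convergence

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhao and Zhang state that their variational policy gradient (VPG) converges, in a Markov potential game, to an $\epsilon$-Nash equilibrium with $\epsilon=\delta+\log|\mathcal A|/(1-\gamma)$, where $\delta$ measures the error of the opponent models. We give a short, self-contained proof. Their potential is defined for entropy-regularized values. Since entropy has infinite slope at a deterministic policy, such a potential forces the transitions to be independent of the actions once two agents have a choice. VPG can then be solved in closed form. The proof keeps the original constant and allows every learning rate in $(0,1-\gamma]$ and every sequence of opponent models. A two-state example shows that the theorem is false if a potential is required only for the unregularized values.

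## CCS Concepts

• **Theory of computation** → **Convergence and learning in games**.

## Keywords

Markov Potential Game, Entropy Regularization, Natural Policy Gradient, Opponent Modeling

## 1 Introduction

Treating control as inference replaces an agent's return with a variational bound that also rewards entropy. Zhao and Zhang [10] develop this approach for general-sum stochastic games. Each agent predicts the actions of the others, conditions its policy on the prediction, and improves the policy by natural gradient steps. Their main guarantee, Theorem 5.8 of [10], says that this algorithm converges to an approximate Nash equilibrium in a Markov potential game (MPG).

Their argument has four parts: a perturbation bound for action values, an identification of VPG with natural gradient ascent on the potential, a long smoothness computation, and a passage to the limit. The last part infers convergence of the policies from convergence of the potential values, which in general needs a further argument.

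We first ask which games satisfy the hypothesis. The answer makes all four parts unnecessary. This paper contributes the following:

- We show that an MPG in the sense of [10] either has action-independent transitions or has only one agent with a choice (Theorem 4.2).
- We deduce Theorem 5.8 of [10], including convergence of the iterates themselves (Theorem 5.4). Beyond elementary calculus and linear algebra, we use only Pinsker's inequality.
- We show that the theorem fails under the more common, unregularized definition of an MPG (Proposition 5.5). This example is not needed for the proof.

## 2 Related works

The closest earlier argument is that of Fox et al. [4], who treat unregularized natural policy gradient (NPG) in MPGs. They use the block structure of the Fisher matrix and smoothness of the potential, and they assume isolated fixed points to obtain a single limit. The proof in [10] has the same outline, and we know of no other proof for VPG. With entropy regularization, Cen, Chen and Chi [2] analyze static potential games, and Sun et al. [7] analyze static games with strong regularization. Zhang et al. [9] use a log barrier in MPGs and report that they could not obtain equally strong results with entropy. None of these four analyses conditions policies on predicted actions, as is done in [8, 10].

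Action-independent transitions appear in known sufficient conditions for an unregularized MPG [5], and the restrictiveness of the potential assumption is discussed in [1]. We show that action independence is *necessary* when each agent's value includes its own entropy. We have not seen this statement elsewhere.

The proof of necessity starts from the four-cycle identity of Monderer and Shapley [6]. The closed form for one-state NPG and the single-agent arguments of Appendix A.1 are standard; see Cen et al. [3]. We prove all of these where they are used.

## 3 Preliminaries

### 3.1 Stochastic game

There are $N$ agents, a finite state set $\mathcal S$, and finite action sets $\mathcal A_i$. The joint action set is $\mathcal A=\prod_i\mathcal A_i$. The transition kernel is $P$, the discount factor is $\gamma\in(0,1)$, and the rewards satisfy $|r^i(s,\boldsymbol a)|\le1$, as in [10, Proposition 5.5]. Agent $i$ is *active* if $|\mathcal A_i|\ge2$.

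A *profile* $x$ consists of one policy $x_i\in\Delta(\mathcal A_i)^{\mathcal S}$ for each agent. It induces a transition matrix $P_x$, expected reward vectors $r^i_x$, and entropy vectors $h^i_x(s)=H(x_i(\cdot|s))$. The matrix

$$G_x=(I-\gamma P_x)^{-1}=\sum_{k\ge0}\gamma^kP_x^k$$

is nonnegative and has row sums $1/(1-\gamma)$. The return of agent $i$ is the vector $U^i(x)=G_xr^i_x$. Inequalities between vectors are meant in every state. A profile $x$ is an *$\epsilon$-Nash equilibrium* if

$$U^i(y_i,x_{-i})\le U^i(x)+\epsilon\qquad\text{for all } i \text{ and } y_i.$$

Pinsker's inequality states that $\|p-q\|_1\le\sqrt{2\,\mathrm{KL}(p\|q)}$ for probability vectors $p,q$.

### 3.2 Variational policy gradient

We recall Definition 5.1 and Algorithm 1 of [10]. Write $a$ for the action of agent $i$ and $b$ for the joint action of the others. The agent holds an opponent model $\rho^i(b|s)$ and a strictly positive conditional policy $\pi_i(a|s,b)$. The *played profile* is

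$$x_i(a|s)=\sum_b\rho^i(b|s)\,\pi_i(a|s,b).\tag{1}$$

The soft values solve

$$
\begin{aligned}
Q^i(s,a,b)&=r^i(s,a,b)+\gamma\sum_{s'}P(s'|s,a,b)\,V^i(s'),\\
V^i(s)&=\mathbb E_{b\sim\rho^i,\,a\sim\pi_i}\big[Q^i(s,a,b)-\log\pi_i(a|s,b)\big]-\mathrm{KL}\big(\rho^i(\cdot|s)\,\|\,x_{-i}(\cdot|s)\big).
\end{aligned}\tag{2}
$$

With learning rate $\eta$ and $\alpha=\eta/(1-\gamma)$, VPG updates every agent by

$$\pi_i^{(t+1)}(a|s,b)\ \propto\ \pi_i^{(t)}(a|s,b)^{1-\alpha}\exp\big(\alpha\,Q^{i,(t)}(s,a,b)\big).\tag{3}$$

The action value in [10] has an extra summand $\log x_{-i}(b|s)$. It does not depend on $a$, so it cancels in (3).

The models may be updated by any rule. We assume $0<\eta\le1-\gamma$, that is, $0<\alpha\le1$. This includes the rate $1/L$ used in [10], because their constant $L$ exceeds $1/(1-\gamma)$.

The models are *$\epsilon_\rho$-accurate for $\pi$* if the KL term in (2) is at most $\epsilon_\rho$ for every $i$ and $s$. With $\tau=\sqrt{\epsilon_\rho/2}$, the error constant of [10] is

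$$\delta=\frac{2(1+\log\max_i|\mathcal A_i|)}{(1-\gamma)^2}\,\tau+\frac{\epsilon_\rho}{1-\gamma}.$$

We only need the inequality $\delta\ge2\tau/(1-\gamma)$.

## 4 Markov Potential Game: Theory

This section determines what the potential hypothesis implies. Definition 5.4 of [10] asks for a potential for the value function under accurate opponent modeling. Setting $\pi_i(\cdot|s,b)=x_i(\cdot|s)$ and $\rho^i=x_{-i}$ in (2) shows that this value is

$$\tilde V^i(x)=G_x(r^i_x+h^i_x)=U^i(x)+G_xh^i_x.$$

**Definition 4.1** ([10, Definition 5.4]). The game is an *MPG* if there is a map $\Phi$ from profiles to $\mathbb R^{\mathcal S}$ such that, for every agent $i$ and all profiles $x,y$ that differ only in the policy of agent $i$,

$$\tilde V^i(x)-\tilde V^i(y)=\Phi(x)-\Phi(y).$$

This regularized form is the one used in the proofs of [10]. Proposition 5.6 there equates the gradients of $\Phi$ with those of the soft values, and Appendices A.3 and A.4 include the entropy in $\Phi$. Section 5.2 below shows that it cannot be replaced by the unregularized form.

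**Theorem 4.2.** *In an MPG with at least two active agents, $P(\cdot|s,\boldsymbol a)$ does not depend on $\boldsymbol a$.*

*Proof.* It suffices to compare joint actions $\boldsymbol a,\boldsymbol a'$ that differ in one coordinate $j$. Let $x$ and $y$ be the deterministic profiles that play $\boldsymbol a$ and $\boldsymbol a'$, respectively, in every state.

Choose an active agent $i\ne j$, a state $z$, and an action of agent $i$ other than $a^i$. For $u\in[0,1]$, obtain $x^u$ and $y^u$ from $x$ and $y$ by letting agent $i$ play that action with probability $u$ in state $z$. Then

$$\tilde V^i(x^u)-\tilde V^i(x)-\tilde V^i(y^u)+\tilde V^i(y)=\tilde V^j(x^u)-\tilde V^j(x)-\tilde V^j(y^u)+\tilde V^j(y),\tag{4}$$

because both sides equal $\Phi(x^u)-\Phi(x)-\Phi(y^u)+\Phi(y)$.

Agent $j$ has zero entropy in all four profiles. The entropy vector of agent $i$ is zero in $x$ and $y$, and is $H_2(u)\mathbf 1_z$ in $x^u$ and $y^u$. Here $H_2$ is the binary entropy and $\mathbf 1_z$ is the indicator of $z$.

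Along $x^u$ and $y^u$, the matrix $G$ and the returns $U^i,U^j$ are rational functions of $u$ with no pole in $[0,1]$. The returns therefore contribute $O(u)$ to (4), which leaves

$$H_2(u)\,(G_{x^u}-G_{y^u})\mathbf 1_z=O(u).$$

Divide by $H_2(u)\ge u\log(1/u)$ and let $u\downarrow0$. This gives $G_x\mathbf 1_z=G_y\mathbf 1_z$. Since $z$ is arbitrary, $G_x=G_y$, and inverting gives $P_x=P_y$. ∎

Such games exist. If the transitions ignore the actions and each stage game has an exact potential $\phi(s,\cdot)$, then $\Phi(x)=G(\phi_x+\sum_ih^i_x)$ satisfies Definition 4.1. Here $G$ is the common value of $G_x$, and $\phi_x$ is the expected stage potential.

## 5 Markov Potential Game: Convergence

### 5.1 Convergence to approximate Nash equilibrium

We first solve the iteration and then bound the gain from deviating at its limit.

**Proposition 5.1.** *In an MPG with at least two active agents, VPG converges, for any sequence of opponent models, to the fixed point*

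$$\pi_i^*(a|s,b)=\frac{\exp r^i(s,a,b)}{\sum_{a'}\exp r^i(s,a',b)}.\tag{5}$$

*Proof.* By Theorem 4.2 and (2), $Q^i-r^i$ depends only on the state. We may therefore replace $Q^{i,(t)}$ by $r^i$ in (3). The resulting update fixes (5), and induction gives

$$\pi_i^{(t)}\ \propto\ \big(\pi_i^{(0)}\big)^{\beta_t}\exp\big((1-\beta_t)\,r^i\big),\qquad\beta_t=(1-\alpha)^t\to0.\qquad∎$$

**Proposition 5.2.** *In the same setting, suppose the models are $\epsilon_\rho$-accurate for $\pi^*$. Then the played profile $x$ is a $\frac{\log|\mathcal A|+2\tau}{1-\gamma}$-Nash equilibrium.*

*Proof.* By Theorem 4.2, a deviation does not change $G_x$. It therefore suffices to show that the largest one-stage gain $g$ of an agent $i$ in a state $s$ is at most $\log|\mathcal A|+2\tau$. We omit $s$ from the notation.

If $|\mathcal A_i|\ge4$, then $|\mathcal A|\ge8$, and $g\le2<\log8$.

Suppose $|\mathcal A_i|\le3$. Let $a^*$ be a best one-stage reply to $x_{-i}$, with expected reward $v\in[-1,1]$. The denominator in (5) is at most $3e$, so

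$$\pi_i^*(a^*|b)\ge\tfrac13e^{r^i(a^*,b)-1}\ge\tfrac13r^i(a^*,b).$$

Average this over $b\sim\rho^i$. Pinsker's inequality gives $\|\rho^i-x_{-i}\|_1\le2\tau$, and hence $x_i(a^*)\ge(v-2\tau)/3$. Every other action earns at least $-1$, so

$$g\le(1+v)\big(1-x_i(a^*)\big)\le\frac{(1+v)(3-v)+4\tau}{3}\le\frac43+2\tau.$$

Finally, $\frac43<\log4\le\log|\mathcal A|$. ∎

The remaining case is an ordinary Markov decision process.

**Proposition 5.3.** *If at most one agent is active, VPG converges to a fixed point whose played profile is a $\frac{\log|\mathcal A|}{1-\gamma}$-Nash equilibrium.*

Appendix A.1 gives the standard policy improvement proof. We can now state the theorem.

**Theorem 5.4** ([10, Theorem 5.8]). *Consider an MPG, a learning rate $0<\eta\le1-\gamma$, any positive initial policies, and any sequence of opponent models. Then the VPG iterates converge to a fixed point $\pi^*$ of (3). Played with any models that are $\epsilon_\rho$-accurate for it, $\pi^*$ is an $\epsilon$-Nash equilibrium with*

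$$\epsilon=\delta+\frac{\log|\mathcal A|}{1-\gamma}.$$

*In particular, if the models are $\epsilon_\rho$-accurate at all late iterations, then every limit point of the played profiles is an $\epsilon$-Nash equilibrium.*

*Proof.* The first two claims follow from Propositions 5.1–5.3 and $\delta\ge2\tau/(1-\gamma)$. For the last, pass to a further subsequence along which the models converge. The limiting played profile is positive, by (1) and $\pi^*>0$. The KL bound therefore passes to the limit, and the second claim applies. ∎

*Remarks.*

1. We have evaluated policies under simultaneous play. The proof of Theorem 4.2 in [10] instead lets the predicted action $b$ be the one actually played. The conclusion also holds under that convention. For every $s$ and $b$, (5) gives
$$\max_ar^i\le\log\sum_ae^{r^i}=\mathbb E_{\pi_i^*}r^i+H(\pi_i^*),$$
so a deviation gains at most $\log|\mathcal A_i|/(1-\gamma)$. With one active agent, the two conventions coincide.
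2. The constant of [10] is informative only when $|\mathcal A|\le7$, since every profile is a $2/(1-\gamma)$-Nash equilibrium. For larger games, the content of the theorem is the convergence claim.

### 5.2 Potentials without entropy

The usual definition of an MPG [4, 5] asks for a potential for the returns $U^i$. It includes every common-reward game. Under that hypothesis, both conclusions of the theorem can fail.

**Proposition 5.5.** *There is a common-reward game with two agents, two states and two actions per agent in which VPG, started from uniform policies, behaves as follows for every $0<\eta\le1-\gamma$.*

*(a) With exact opponent models, an agent can gain at least $182$ by deviating from any played profile of the run, although $\log|\mathcal A|/(1-\gamma)<139$.*

*(b) For every $\epsilon_\rho>0$, there is a sequence of $\epsilon_\rho$-accurate models for which the iterates do not converge.*

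The example is given in Appendix A.2.

## 6 Conclusion

The convergence theorem for VPG follows from the fact that $u\log(1/u)$ is not $O(u)$. With two or more active agents, this forces a game with a potential for the soft values to have action-independent transitions. VPG then converges geometrically to the softmax of the rewards, whatever the opponent models do. With one active agent, VPG is damped soft policy iteration. Proposition 5.5 shows that a guarantee for all unregularized MPGs would need a different algorithm or a different statement.

## A Proof

### A.1 Proof of Proposition 5.3

Inactive agents can neither update nor deviate, so assume that one agent is active and drop its index. Then $b$ takes a single value, the KL term in (2) vanishes, $x=\pi$, and $V=G_\pi(r_\pi+h_\pi)$.

Let $\pi'$ be the iterate after $\pi$, with value $V'$. Fix a state $s$ and put $F(p)=\langle p,Q(s,\cdot)\rangle+H(p)$. If $Z$ is the normalizer in (3), then

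$$\alpha F(p)-(1-\alpha)\,\mathrm{KL}\big(p\,\|\,\pi(\cdot|s)\big)=\log Z-\mathrm{KL}\big(p\,\|\,\pi'(\cdot|s)\big).$$

The right side is largest at $p=\pi'(\cdot|s)$. Comparing with $p=\pi(\cdot|s)$ gives $F(\pi'(\cdot|s))\ge F(\pi(\cdot|s))=V(s)$. In vector form,

$$r_{\pi'}+h_{\pi'}\ge(I-\gamma P_{\pi'})V.$$

Multiplying by $G_{\pi'}\ge0$ gives $V'\ge V$. The values are bounded, so $V^{(t)}$ and $Q^{(t)}$ have limits $V^*$ and $Q^*$.

By (3), the policies have logits that satisfy $\theta^{(t+1)}=(1-\alpha)\theta^{(t)}+\alpha Q^{(t)}$. Hence $\theta^{(t)}\to Q^*$ and $\pi^{(t)}\to\pi^*=\operatorname{softmax}(Q^*)$. By continuity, $V^*$ and $Q^*$ are the soft values of $\pi^*$, so $\pi^*$ is a fixed point.

Now (2) gives $V^*(s)=\log\sum_ae^{Q^*(s,a)}\ge\max_aQ^*(s,a)$. Thus $(I-\gamma P_y)V^*\ge r_y$ for every policy $y$, and

$$U(y)\le V^*=U(\pi^*)+G_{\pi^*}h_{\pi^*}\le U(\pi^*)+\frac{\log|\mathcal A|}{1-\gamma}.\qquad∎$$

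### A.2 Proof of Proposition 5.5

Take $\gamma=0.99$, actions $\{0,1\}$, and states $s_+$ and $s_-$ with common rewards $+1$ and $-1$. The state $s_-$ is absorbing. The game moves from $s_+$ to $s_-$ exactly when both agents play $1$.

Let both agents use the same model. It is uniform in $s_-$ and gives probability $p_t$ to action $1$ in $s_+$. An agent's action value depends on its own action only when $(s,b)=(s_+,1)$. The two conditional policies therefore stay equal, and they stay uniform except for $q_t=\pi_i^{(t)}(1|s_+,1)$.

In $s_+$, each agent plays $1$ with probability $(1-p_t)/2+p_tq_t$. The model is thus exact precisely when $p_t=1/(3-2q_t)$.

(a) With exact models, each agent plays $1$ in $s_+$ with probability $p_t\ge1/3$. The expected time spent in $s_+$ is at most $9$, so the return from $s_+$ is at most $-100+2\cdot9=-82$. Always playing $0$ earns $100$. The gain is at least $182$, while $100\log4<139$.

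(b) Let $\kappa_t$ be the KL term in $s_+$. Put $W_t=V^{i,(t)}(s_+)-V^{i,(t)}(s_-)$ and $\ell_t=\log\frac{q_t}{1-q_t}$. Equations (2) and (3) give

$$W_t=\frac{2-p_t\big(\log2-H_2(q_t)\big)-\kappa_t}{1-\gamma+\gamma p_tq_t},\qquad\ell_{t+1}=(1-\alpha)\ell_t-\alpha\gamma W_t.\tag{6}$$

Take $p_t=1/(3-2q_t)$ for even $t$ and $p_t=1/(3-2q_t)+c$ for odd $t$. When $q_t\le1/2$, the exact model probability lies in $[1/3,1/2]$. By uniform continuity, we can therefore fix $c\in(0,1/4)$ so that $\kappa_t<\min(1,\epsilon_\rho)$ whenever $q_t\le1/2$. Induction from $\ell_0=0$ then gives $0<W_t\le200$ and $-200\le\ell_t\le0$ for all $t$. In particular, the models are always $\epsilon_\rho$-accurate.

Suppose $q_t$ converges. Its limit lies in $(0,1/2]$, so $\ell_t$ converges, and (6) forces $W_t$ to converge. Compare the limits of the fraction in (6) along odd and even $t$. Both numerators are positive. The odd numerator is no larger than the even one, and the odd denominator is strictly larger. The two limits differ, which is a contradiction. ∎
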